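# Invariance Hints and the Optimal Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labelled examples can be replaced by invariance hints, that is, by unlabelled pairs of inputs known to share a label. Let $G$ be a class of Boolean functions of finite VC dimension $d$. Let the target be constant on the cells of an unknown partition, and within $\epsilon$ of $G$. Let $d_\gamma$ be the largest number of cells that $G$ can label in all possible ways, if it may err on a fraction $\gamma$ of each.

We show that a majority of three empirical error minimizers, each given $m$ labelled examples, $n$ transformed copies of these in all, and $n$ hints, has expected error at most a constant times
$$\inf_{0<\gamma\le 1/4}\left(\frac{d_\gamma+1}{m}+\frac{\epsilon}{\gamma}+\frac{d\ln(1/\gamma)}{\gamma n}\right).$$
For $0<\epsilon\le1/4$, the first two terms (capped at 1) are minimax optimal up to a constant, even for a learner that knows the partition. This holds for every class and partition with infinitely many cells, one of them a single point, and with all $d_\gamma\ge3$. For some classes the third term is also unavoidable, as long as it is below $\min\{1,d/m\}$. With a different learner, tuned to $\gamma$, hints suffice without transformed examples, at the cost of a logarithm in the third term. Transformed examples do not suffice without hints.

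# Chapter 1. Introduction

Suppose we want a network to tell whether a short recording is of a wren. To label a recording we must ask an expert. To learn that two recordings have the same label we need nobody: we cut both from the song of one bird.

Such a pair is an *invariance hint*. It is plainly worth something, since it rules out every network that treats the two recordings differently. But no number of hints will tell us which birds are the wrens. Some labels must remain, and we would like to know how many.

This is the central question of Fyfe's thesis [8], which builds on Abu-Mostafa [1]. Fyfe bounded the number of hints needed to confine the search to $G_{2\epsilon}$, the networks that nearly satisfy the invariant. He proposed that the VC dimension of this set should then govern the number of labels. He left that dimension open, along with the question of whether hints or transformed examples are the better use of an invariant.

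We answer both questions for Boolean classes of finite VC dimension, in expected error and up to absolute constants. The VC dimension of $G_{2\epsilon}$ can be far too large, and that of the exactly invariant networks far too small. The right quantity counts cells instead of points, and allows a small error in each cell. We call it the cell dimension $d_\gamma$.

The simplest form of the answer is this. Suppose the target lies in $G$, and we know only that $d_{1/4}\le k$, where $2\le k\le d$. Suppose we have $m$ labels, $n\ge m$ hints, and about $n$ transformed examples. Then for every class $G$ the minimax error is of order
$$\min\left\{1,\ \frac km+\frac dn\right\}.$$
Hints take over all but $k$ of the $d$ dimensions, at the price of a constant number of hints for each label saved.

As for the choice between hints and transformed examples, an error minimizer should use both. With either alone it can be worse than optimal by an arbitrarily large factor.

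## 1. Outline

Chapter 2 reviews how invariants have been used, and what we borrow. Chapter 3 defines the cell dimension and bounds it in some examples. Chapter 4 gives two learners, one using hints with transformed examples and one using hints alone. Chapter 5 gives the lower bounds.

## 2. Notation

The class $G$ consists of functions $X\to\{0,1\}$ and has VC dimension $1\le d<\infty$. An *invariant* is a family of disjoint cells $X_\beta\subseteq X$, each carrying a probability measure $\mu_\beta$. For example, the cells may be the orbits of a finite group, with uniform measures.

An input is drawn by choosing a cell from a distribution $\pi$ and then a point from its measure. The resulting distribution is $P$. The target $f$ is Boolean and constant on each cell. We write
$$I(h)=P(h\ne f),\qquad \epsilon=\inf_{g\in G}I(g).$$

The data are of two kinds, all drawn independently.

* A *labelled example* consists of $r$ independent points $x_{i1},\dots,x_{ir}$ from one random cell, with their common label $y_i$. We call these points its *views*. An ordinary example has $r=1$, and further views are transformed examples. There are $m$ labelled examples.
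* A *hint* consists of two independent points $(x_j,x_j')$ from one random cell, with no label. There are $n$ hints.

Following [8], we put
$$E(g)=\frac1{mr}\sum_{i,l}[g(x_{il})\ne y_i],\qquad E_I(g)=\frac1n\sum_j[g(x_j)\ne g(x_j')].$$
Their expectations are $I(g)$ and $I_I(g)$. A violated hint has a misclassified end, so $I_I(g)\le2I(g)$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We assume that the suprema and selection rules below are measurable, as they are when $X$ is finite.

# Chapter 2. Invariants

## 1. Hints

Abu-Mostafa [2] and Fyfe [8] measure the value of a hint by the VC dimension of the functions that satisfy it, or nearly do. Balcan and Blum [6] treat such restrictions in a general model of semi-supervised learning. They bound the number of labels by covering numbers, and observe that an arbitrary consistent hypothesis can do much worse than one chosen from a cover.

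Training on hints is now called consistency regularization [18]. It has been analysed under expansion assumptions, for particular model families, and through cuts in a graph of transformations [14, 17, 19].

## 2. Known Transformations

The closest work to ours is that of Shao, Montasser and Blum [16]. They take a known group and a target in $G$ that is invariant on the support of $P$. They show that the optimal number of labels is governed by the number of orbits that $G$ can shatter with functions constant on them. This is essentially our dimension at $\gamma=0$. Their optimal learner is a one-inclusion predictor that inspects whole orbits, including that of the test point. They also show that training on transformed examples alone is not optimal.

Attias, Hanneke and Mansour [5] find that a dimension of the same kind governs the number of labels in semi-supervised robust learning with known perturbation sets.

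Our learners see only random samples from the cells, and never see the cell of the test point. The target need not lie in $G$. Both changes force us to use a positive tolerance $\gamma$.

## 3. Partial Functions and Votes

A network that is nearly constant on some cells, and not on others, defines a partial function on cells. Classes of partial functions cannot in general be learned by error minimization [4]. Our main observation is that hints make the partial function nearly total on fresh cells, while transformed examples make it nearly total on the training cells. Together these restore the usual counting argument.

To remove logarithms we use a vote, as Hanneke [9] did for ordinary learning. The level-set argument for three voters is taken from Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [3]. The use of one-inclusion graphs with noisy labels goes back to Long [12].

# Chapter 3. The Cell Dimension

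Let $0<\gamma\le1/4$. We say that $g$ *assigns* the label $b$ to the cell $X_\beta$ if
$$\mu_\beta(g\ne b)\le\gamma .$$
A function assigns at most one label to a cell, and may assign none. A set of cells is *shattered* if each of its labellings is assigned by some $g\in G$. The *cell dimension* $d_\gamma$ is the largest size of a shattered set.

This is a relative of the fat-shattering dimension [11] of the cell averages of $G$. It is non-decreasing in $\gamma$, and it does not depend on $\pi$ or $f$.

## 1. Counting

For $u,v\ge0$ let
$$\psi(u,v)=u\bigl(1+\ln(1+v/u)\bigr),\qquad \psi(0,v)=0.$$
This function is jointly concave, homogeneous of degree one, and non-decreasing in each variable. Also $\psi(u,v)\ge u$, and $\sum_{i\le u}\binom Ki\le e^{\psi(u,K)}$.

By Sauer's lemma [15], a class of VC dimension at most $u$ has at most $e^{\psi(u,K)}$ patterns on $K$ points. The same lemma shows that $G$ assigns at most $e^{\psi(d_\gamma,K)}$ complete labellings to any list of $K$ cells.

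As shown in [8], the functions $[g(x)\ne g(x')]$ have VC dimension below $5d$. Indeed, $5d$ pairs contain at most $10d$ points, and $(10e)^d<2^{5d}$.

**LEMMA 3.1.** *For every invariant, $d_\gamma\le Cd$.*

PROOF. Let $k$ cells be shattered, with $g_\sigma$ assigning the labelling $\sigma$. Draw one point from each cell. Each $g_\sigma$ disagrees with $\sigma$ on at most $k/4$ points in expectation. Fix points for which the average disagreement over $\sigma$ is at most $k/4$.

At least a quarter of all $\sigma$ then lie within distance $k/3$ of a pattern of $G$. A Hamming ball of that radius has at most $2^{0.92k}$ members. Hence $2^{0.08k-2}\le e^{\psi(d,k)}$, which forces $k\le Cd$. □

The next two lemmas are forms of the classical double-sample argument.

**LEMMA 3.2.** *Take a finite list of bit arrays $w=(w_j,w_j')_{j\le M}$, with numbers $\ell(w)$ such that $\sum_w e^{-\ell(w)}\le1$. Independently for each $j$, exchange the two entries at position $j$ of all arrays with probability $1/2$. Then, after the exchanges,*
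$$\mathbb E\max_w\Bigl(\sum_jw_j'-2\sum_jw_j-3\ell(w)\Bigr)\le0.$$

PROOF. For each $w$ and $j$, the mean of $\exp\bigl((w_j'-2w_j)/3\bigr)$ is $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2$. None exceeds 1. By independence and Jensen's inequality, the expectation in the statement is at most $3\ln\sum_we^{-\ell(w)}$. □

**LEMMA 3.3.** *Let $Z_1,\dots,Z_M$ be independent, not necessarily with the same distribution. Let $\mathcal F$ be a Boolean class of VC dimension at most $D$ whose members vanish outside a set $A$, and let $s=\sum_j\Pr(Z_j\in A)$. Then both*
$$\mathbb E\sup_{\phi\in\mathcal F}\sum_j\bigl(\mathbb E\phi(Z_j)-2\phi(Z_j)\bigr)
\quad\text{and}\quad
\mathbb E\sup_{\phi\in\mathcal F}\sum_j\bigl(\phi(Z_j)-2\,\mathbb E\phi(Z_j)\bigr)$$
*are at most $3\psi(D,2s)$.*

PROOF. Let $Z_j'$ be an independent copy of $Z_j$. By Jensen's inequality, both quantities are at most $\mathbb E\sup_\phi\sum_j(\phi(Z_j')-2\phi(Z_j))$. Exchanging $Z_j$ with $Z_j'$ preserves the joint distribution.

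If $K$ of the $2M$ points lie in $A$, there are at most $e^{\psi(D,K)}$ patterns. Lemma 3.2, with $\ell=\psi(D,K)$, gives the bound $3\,\mathbb E\psi(D,K)$. By concavity this is at most $3\psi(D,2s)$. □

## 2. Examples

First let us see why the two obvious dimensions fail.

**The nearly invariant functions are too many.** Let $X$ be a circle, forming a single cell with uniform measure. Let $G$ be the unions of at most $q$ arcs. Then $d_\gamma=1$. But unions of $q$ very short arcs nearly satisfy the invariant, so $\{g:I_I(g)<2\epsilon\}$ has VC dimension at least $q$ for every $\epsilon>0$.

This example also shows how error minimization can fail. Let $f=1$ and $mr\le q$. Short arcs around the views, avoiding all hint points, give $E=E_I=0$ and error close to 1. No number of hints prevents this.

**The invariant functions are too few.** Let the inputs be real $L\times k$ arrays, with $L\ge4$, and let $G$ be the linear threshold functions. Cell $j$ consists of the $L$ arrays that vanish outside column $j$, and in that column are a cyclic shift of $(1,\dots,1,1-L)$. Give each cell the uniform measure.

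Every cell has its centroid at the origin. A threshold function that satisfies the invariant therefore gives all cells the same label. Yet weights $\pm1$ on the first row, with threshold zero, produce any labelling with error $1/L$ in each cell. So $d_\gamma=1$ for $\gamma<1/L$, and $d_\gamma=k$ for $\gamma\ge1/L$. All $2^k$ targets lie within $1/L$ of $G$.

For small enough $\gamma$, however, perceptrons do behave as the group invariance theorem of Minsky and Papert [13] suggests.

**THEOREM 3.4.** *Let $\Phi$ be a set of $N$ input functions, closed under a finite group $T$ and falling into $N_0$ equivalence classes. Let $G$ be the perceptrons $[\mathbf w\cdot\Phi(x)>0]$. Let the cells be the orbits of $T$, with uniform measures. If $\gamma<1/(2N)$, then $d_\gamma\le N_0$.*

PROOF. Fix $x$. The functions $h(t)=\mathbf w\cdot\Phi(tx)$ form a translation-invariant space on $T$ of dimension at most $N$. Take norms with respect to the uniform distribution. The sum of the squares of an orthonormal basis is then constant, and equal to the dimension. Hence
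$$\|h\|_\infty^2\le N\|h\|_2^2\le N\|h\|_\infty\|h\|_1 .$$

Suppose $h\ne0$ has mean at most zero. Then $\|h\|_1\le2\Pr(h<0)\|h\|_\infty$, so $\Pr(h<0)\ge1/(2N)$. In the same way, a positive mean gives $\Pr(h>0)\ge1/(2N)$.

Any label assigned to the orbit of $x$ is therefore $[\mathbb Eh>0]$. This is the output at $x$ of the perceptron whose weights have been averaged over $T$. Such weights lie in a space of dimension $N_0$. □

For a multilayer example, take a network on $\mathbb R^N$ whose inputs feed only $h<N$ first-layer neurons. Let the cells be the spheres about the origin, with uniform measures. Rotating a network does not change the labels it assigns, so we may suppose that it reads only the first $h$ inputs. Lemma 3.1 then bounds $d_\gamma$ by a constant times the VC dimension of the same architecture on $h$ inputs, whatever the value of $N$.

# Chapter 4. Learning

Throughout this chapter we write
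$$u_g(x)=\mu_\beta\bigl(g\ne g(x)\bigr)\qquad\text{for }x\in X_\beta .$$
This is the probability that $g$ violates a hint starting at $x$. We call $x$ *unsupported* if $u_g(x)>\gamma$.

We call a cell *right* if $g$ assigns it the label of $f$, *wrong* if $g$ assigns it the other label, and *mixed* otherwise. Two facts follow from these definitions. Every point of a mixed cell is unsupported. Every misclassified point is unsupported or lies in a wrong cell.

## 1. Hints with Transformed Examples

Let $\hat g$ minimize $E(g)+E_I(g)$ over $G$, with any fixed rule for ties. The *vote* is the pointwise majority of three copies of $\hat g$, trained on independent data. It uses no knowledge of the invariant, of $\epsilon$, or of $\gamma$.

**THEOREM 4.1.** *Let $\nu=\min\{mr,n\}\ge1$. For every class $G$ of VC dimension $d$, every invariant, every $\pi$ and $f$, and every $0<\gamma\le1/4$, the vote has expected error at most $C\delta$, where*
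$$\delta=\frac{d_\gamma+1}{m}+\frac\epsilon\gamma+\frac{d\ln(1/\gamma)}{\gamma\nu}.$$
*A single minimizer has expected error at most $C\delta\ln^2(e+1/\delta)$.*

The vote errs only where two of its members err. So we need to bound the error of $\hat g$ inside an arbitrary fixed region, with a logarithm that depends only on the size of that region.

**LEMMA 4.2.** *Fix $A\subseteq X$, and let $a=P(A)$. The following bounds hold for $\hat g$, in expectation over the data.*

(a) *The unsupported points of $A$ have probability at most $C\psi(\delta,a)$.*

(b) *If $A$ is a union of cells, at most $Cm\psi(\delta,a)$ of the labelled examples come from cells in $A$ that are not right.*

(c) *If $A$ is a union of cells, its wrong cells have probability at most $C\psi(\psi(\delta,a),a)$.*

PROOF. Let $\xi=E(\hat g)+E_I(\hat g)$. Comparing with any fixed $g$ gives $\mathbb E\xi\le I(g)+I_I(g)\le 3I(g)$. Hence $\mathbb E\xi\le3\epsilon$.

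We first record an estimate. Put $L=\ln(1/\gamma)$ and $b=dL/(\gamma\nu)$. Then $1<L<1/\gamma$ and $b\le\delta$, so
$$\frac1\gamma\psi\Bigl(\frac d\nu,a\Bigr)
=\frac bL\Bigl(1+\ln\Bigl(1+\frac{La}{\gamma b}\Bigr)\Bigr)
\le\frac bL\Bigl(1+2L+\ln\Bigl(1+\frac ab\Bigr)\Bigr)\le3\psi(\delta,a).$$
Since also $\epsilon/\gamma\le\psi(\delta,a)$, we have
$$\frac1\gamma\Bigl(6\epsilon+3\psi\Bigl(\frac{5d}\nu,2a\Bigr)\Bigr)\le C\psi(\delta,a).\tag{4.1}$$

(a) Apply Lemma 3.3 to the hints and to the functions $[x\in A][g(x)\ne g(x')]$. These have VC dimension at most $5d$ and mean $\int_Au_g\,dP$. The empirical mean for $\hat g$ is at most $\xi$. Thus
$$\mathbb E\int_Au_{\hat g}\,dP\le6\epsilon+3\psi(5d/n,2a).$$
Markov's inequality and (4.1) give (a).

(b) Condition on the cells $\beta_1,\dots,\beta_m$ of the labelled examples. The $mr$ views are now independent. Apply Lemma 3.3 to them and to the functions $[x\in A][g(x)\ne f(x)]$, which have VC dimension at most $d$. The empirical mean for $\hat g$ is again at most $\xi$. Averaging over the cells, and using the concavity of $\psi$, we get
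$$\mathbb E\,\frac1m\sum_{i:X_{\beta_i}\subseteq A}\mu_{\beta_i}(\hat g\ne f)\le6\epsilon+3\psi\Bigl(\frac d{mr},2a\Bigr).$$
A cell that is not right contributes more than $\gamma$ to the sum. So (4.1) gives (b).

(c) Draw $m$ further cells $\beta_1',\dots,\beta_m'$, independently of all the data. Let $K$ of the $2m$ cells lie in $A$, so that $\mathbb EK=2ma$. Each $g$ gives a pattern on these $K$ positions, with entries right, wrong or mixed. Let $W(g)$ and $W'(g)$ count its wrong entries in the first and second samples. Let $S(g)$ count its mixed entries in both.

There are at most $e^{\psi(s,K)}$ ways to choose $s$ mixed positions. For each choice, the remaining positions receive a complete labelling, for which there are at most $e^{\psi(d_\gamma,K)}$ possibilities. Give a pattern with $s$ mixed entries the number
$$\ell=\psi(s,K)+\psi(d_\gamma,K)+s+1 .$$
Then $\sum e^{-\ell}\le\sum_{s\ge0}e^{-s-1}<1$.

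Exchanging $\beta_i$ with $\beta_i'$ preserves the distribution of the $2m$ cells. So Lemma 3.2 applies to the indicators of the wrong entries. It bounds a maximum over all of $G$, and therefore covers $\hat g$, however $\hat g$ depends on the views and hints. Writing $W,W',S$ for the counts of $\hat g$, and using concavity, we obtain
$$\mathbb EW'\le2\,\mathbb EW+3\bigl(\psi(\mathbb ES,2ma)+\psi(d_\gamma,2ma)+\mathbb ES+1\bigr).\tag{4.2}$$

Part (b) bounds $\mathbb EW$, and also the expected number of mixed entries in the first sample, by $Cm\psi(\delta,a)$. The second sample is independent of $\hat g$, and mixed cells consist of unsupported points. So part (a) gives the same bound for the mixed entries in the second sample. Also $d_\gamma+1\le m\delta$. By homogeneity, the right side of (4.2) is at most $Cm\psi(\psi(\delta,a),a)$.

Finally, $\mathbb EW'/m$ is the expected probability of the wrong cells in $A$. □

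PROOF OF THEOREM 4.1. Since $\psi(\delta,a)\ge\delta$, the bounds in (a) and (c) are both at most
$$C\delta\bigl(1+\ln(1+a/\delta)\bigr)^2.$$
Taking $A=X$ proves the claim about a single minimizer. When $a\ge\delta$, this expression is at most $C\delta^{2/3}a^{1/3}$.

Let $p_1(x)$ be the probability, over the data, that $x$ is unsupported. Let $p_2(x)$ be the probability that its cell is wrong. Let $p$ be either function, and for $0<t<1$ put $A_t=\{p>t\}$ and $a_t=P(A_t)$. The set $A_t$ does not depend on the data, and for $p_2$ it is a union of cells. If $a_t\ge\delta$, Lemma 4.2 gives
$$t\,a_t\le\int_{A_t}p\,dP\le C\delta^{2/3}a_t^{1/3}.$$
So $a_t\le C\delta t^{-3/2}$, and this bound also holds when $a_t<\delta$. Hence
$$\int p^2\,dP=\int_0^12t\,a_t\,dt\le C\delta .$$

A minimizer errs at $x$ with probability at most $p_1(x)+p_2(x)$. By independence, the vote errs there with probability at most $3(p_1(x)+p_2(x))^2$. Integrating over $x$ proves the theorem. □

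For instance, suppose the target is one of the perceptrons of Theorem 3.4, and take $\gamma=1/(4N)$. As $\nu$ grows, the bound tends to $CN_0/m$. This is the rate obtained by tying the weights, reached here without knowing which weights to tie.

## 2. Hints Alone

Now let $r=1$, so that there are no transformed examples. The circle of Chapter 3 shows that an arbitrary minimizer can fail. A more careful learner does not.

**THEOREM 4.3.** *For every class $G$ of VC dimension $d$ and every $0<\gamma\le1/4$, there is a randomized learner, depending only on $G$ and $\gamma$, with the following property. For every invariant, $\pi$ and $f$, given $m$ ordinary examples and $2n$ hints, its expected error is at most*
$$C\left(\frac{d_\gamma+1}m+\frac\epsilon\gamma+\frac{d\ln(e+n/d)}{\gamma n}\right).$$

The learner will solve a finite game whose rules do not mention the cells. We bound the value of the game by exhibiting a strategy that does use them.

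Take a list of points $z_1,\dots,z_N$, with $N>m$, and a labelling $y\in\{0,1\}^N$. A uniformly random set $J$ of $m$ positions has its labels revealed. The label at a uniformly random position $j\notin J$ must then be guessed. A *strategy* $\theta$ gives, for each $(J,y|_J,j)$, a probability of guessing 1. Let $R(\theta,y)$ be its probability of error.

Let $o(y)$ be the minimum, over $g\in G$, of the number of positions $i$ at which $g$ fails to assign $y_i$ to the cell of $z_i$.

**LEMMA 4.4.** *There is an absolute constant $C_0$ such that, for every list, some strategy $\theta$ satisfies*
$$R(\theta,y)\le C_0\left(\frac{d_\gamma+1}m+\frac{o(y)}N\right)\qquad\text{for all }y.$$

PROOF. Fix a set $M$ of $m+1$ positions. Define $o_M$ on $\{0,1\}^M$ in the same way as $o$, and let $Y_s=\{y:o_M(y)\le s\}$.

Suppose $Y_s$ shatters $v$ positions. A pattern on them is described by at most $s$ failed positions, the bits at those positions, and a labelling assigned by $G$ to the rest. Thus
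$$2^v\le e^{\psi(s,v)}\,2^s\,e^{\psi(d_\gamma,v)},$$
which gives $v\le C(d_\gamma+s)$.

We use the theorem of Haussler, Littlestone and Warmuth [10]: if a subset of the cube has VC dimension $v$, the cube edges within it can be oriented with all out-degrees at most $v$. Choose such an orientation for each $Y_s$. Orient each edge of the whole cube as it is oriented in the first $Y_s$ containing both its ends.

Adjacent vertices differ in $o_M$ by at most one. The edges at $y$ therefore use only the orientations numbered $o_M(y)$ and $o_M(y)+1$. So $y$ has out-degree at most $C(d_\gamma+o_M(y)+1)$.

Given $(J,y|_J,j)$, take $M=J\cup\{j\}$. The two possible completions form an edge, and we guess according to its head. Conditional on $M$, the error probability is the out-degree of $y|_M$ divided by $m+1$. The mean of $o_M(y|_M)$ over $M$ is at most $(m+1)o(y)/N$, which proves the lemma. □

PROOF OF THEOREM 4.3. Use the first $n$ hints to define $E_I$. Given a test point, form a list from the $m$ labelled points, the first points of the other $n$ hints, and the test point. Put these $N=m+n+1$ points in random order. For $y\in\{0,1\}^N$ define
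$$Q(y)=\min_{g\in G}\Bigl(\frac1N\#\{i:g(z_i)\ne y_i\}+E_I(g)\Bigr).$$
The learner chooses a strategy $\theta$ that minimizes
$$\max_y\Bigl(R(\theta,y)-\frac{4C_0}\gamma Q(y)\Bigr),\tag{4.3}$$
and uses it to guess the label of the test point. The choice depends only on the list and the first $n$ hints. Conditional on these, the labelled positions and the test position are distributed exactly as in the game. The expected error is therefore $\mathbb ER(\theta,y^*)$, where $y_i^*=f(z_i)$.

To bound (4.3), put
$$\Delta=\sup_{g\in G}\Bigl(\frac1N\sum_iu_g(z_i)-4E_I(g)\Bigr).$$
If $g(z_i)=y_i$ and $u_g(z_i)\le\gamma$, then $g$ assigns $y_i$ to the cell of $z_i$. Taking for $g$ the minimizer in $Q(y)$, we get
$$\frac{o(y)}N\le\frac1N\#\{i:g(z_i)\ne y_i\}+\frac1{\gamma N}\sum_iu_g(z_i)\le\frac{4Q(y)+\Delta}\gamma .$$
By Lemma 4.4, some strategy makes (4.3) at most $C_0(d_\gamma+1)/m+C_0\Delta/\gamma$. The learner's strategy does at least as well. Hence
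$$R(\theta,y^*)\le C_0\Bigl(\frac{d_\gamma+1}m+\frac{4Q(y^*)+\Delta}\gamma\Bigr).$$

Comparison with a fixed $g$ gives $\mathbb EQ(y^*)\le3\epsilon$. For $\Delta$, give each $z_i$ an independent partner $z_i'$ from its cell. Jensen's inequality yields
$$\mathbb E\Delta\le\mathbb E\sup_g\Bigl(\frac1N\sum_i[g(z_i)\ne g(z_i')]-2I_I(g)\Bigr)+2\,\mathbb E\sup_g\bigl(I_I(g)-2E_I(g)\bigr).$$
By Lemma 3.3, and since $N\ge n$, this is at most $9\psi(5d/n,2)\le C(d/n)\ln(e+n/d)$. □

# Chapter 5. Lower Bounds

The bounds in this chapter apply to all learners, including randomized ones and those that predict outside $G$.

## 1. The Number of Labels

Here $\epsilon$ denotes a given bound on the distance from the target to $G$. Put
$$\Lambda(m,\epsilon)=\min\Bigl\{1,\ \inf_{0<\gamma\le1/4}\Bigl(\frac{d_\gamma}m+\frac\epsilon\gamma\Bigr)\Bigr\}.$$

**THEOREM 5.1.** *Fix $G$ and an invariant. Suppose there are infinitely many cells, one cell is a single point, and $d_\gamma\ge3$ for all $\gamma$. Let $m\ge1$ and $0<\epsilon\le1/4$.*

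(a) *There is a distribution $\pi$ for which every learner with $m$ labelled examples has expected error at least $\Lambda(m,\epsilon)/64$ on some target within $\epsilon$ of $G$. This holds even if the learner knows the invariant and $\pi$, and has any number of views and hints.*

(b) *If $\min\{mr,n\}\ge(d/\epsilon)\ln(1/\epsilon)$, the vote has expected error at most $C\Lambda(m,\epsilon)$ for every $\pi$ and every target within $\epsilon$ of $G$.*

The vote uses $3m$ labels in all, and $\Lambda(3m,\epsilon)\ge\Lambda(m,\epsilon)/3$. So $\Lambda$ is the minimax error, up to a constant. The single-point cell is present for every linear group action on $\mathbb R^N$, where the origin is an orbit.

PROOF. Write $\Lambda=\Lambda(m,\epsilon)$. For (b), we may assume $\Lambda<1$, and so restrict the infimum to $\gamma>\epsilon$. The last term in Theorem 4.1 is then at most $\epsilon/\gamma$, and $d_\gamma+1\le2d_\gamma$.

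For (a) we use the standard construction of [7]. Let $x_0$ be the single-point cell. Give each of $q$ other cells probability $p\le\min\{1/q,1/(2m)\}$, and give $x_0$ the remaining probability and a fixed label. Label the $q$ cells by independent fair coins.

The points drawn, whether as views or as hints, are independent of these coins. Each of the $q$ cells escapes the labelled examples with probability at least $1/2$. Every learner therefore has expected error at least $qp/4$. It remains to keep all these targets within $\epsilon$ of $G$.

Suppose first that $\epsilon\ge\Lambda/8$. Take any $q=2m$ cells and $p=\epsilon/q$, and label $x_0$ according to some $g\in G$. Every target is within $\epsilon$ of $g$, and the error is at least $\epsilon/4\ge\Lambda/32$.

Otherwise let $\gamma=2\epsilon/\Lambda<1/4$. Then $\epsilon/\gamma=\Lambda/2$, so the definition of $\Lambda$ gives $d_\gamma\ge m\Lambda/2$. Let
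$$q=\lfloor(d_\gamma-1)/2\rfloor\ge d_\gamma/4 .$$
Choose $2q$ shattered cells other than $x_0$, and split them into two sets of size $q$. For each labelling $\sigma$ of all $2q$ cells, choose $g_\sigma$ assigning it.

One possibility is that every labelling of the first set extends to some $\sigma$ with $g_\sigma(x_0)=0$. If not, some labelling of the first set has $g_\sigma(x_0)=1$ for all its extensions. In either case, one of the two sets is shattered by functions with a common value at $x_0$.

Use that set and that value, with $p=\Lambda/(16q)$. Then $p\le\Lambda/(4d_\gamma)\le1/(2m)$. Every target is within $\gamma qp\le\epsilon$ of $G$, and the error is at least $\Lambda/64$. □

## 2. The Number of Hints

We now let the invariant be unknown, and take the target in $G$. For constant $\gamma$ we can find the whole trade-off, for every class.

**THEOREM 5.2.** *Let $G$ be any class of VC dimension $d$, and let $2\le k\le d$. Let $n\ge m\ge1$ and $r=\lceil n/m\rceil$. Over all invariants with $d_{1/4}\le k$, all $\pi$, and all targets in $G$ that are constant on the cells, the minimax expected error lies between two constant multiples of*
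$$\min\Bigl\{1,\ \frac km+\frac dn\Bigr\}.$$

PROOF. For the upper bound, divide the data into three parts and apply Theorem 4.1 with $\gamma=1/4$. If $m<3$ there is nothing to prove.

For the lower bound, take points $z_0,\dots,z_{d-1}$ shattered by $G$. First let the cells be $k$ of these points, so that $d_{1/4}\le k$. The construction in the previous proof, with $q=k-1$, gives error at least $c\min\{1,k/m\}$.

Next give each of $z_1,\dots,z_{d-1}$ probability $p=\min\{1/d,1/(24n)\}$, and give $z_0$ the rest. Label $z_0$ by 0 and the other points by fair coins. Let the cells be the sets of points with each label, with the conditional measures. There are at most two cells, so $d_{1/4}\le k$.

Compare two labellings that differ only at $z_i$. Let $\pi_b$ and $\pi_b'$ be the probabilities of label $b$ under each. We couple the two experiments as follows. The labels of a random cell can be made to differ with probability $p$. With probability $\min\{\pi_b,\pi_b'\}$ both labels are $b$. In that case each point drawn from the cell can be made to differ with probability $p/\max\{\pi_b,\pi_b'\}$.

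A draw of $l$ points from one cell thus differs with probability at most $p+2lp\le3lp$. The two data sets differ with probability at most
$$3p(mr+2n)\le12pn\le\tfrac12 .$$
Averaged over the two labellings, any learner errs at $z_i$ with probability at least $1/4$. Summing over $i$ gives error at least $(d-1)p/4\ge c\min\{1,d/n\}$. The larger of our two bounds proves the theorem. □

Our last result shows that the dependence on $\gamma$ in Theorem 4.1 cannot be improved in general. It also shows that views cannot replace hints.

**THEOREM 5.3.** *For every $q\ge1$ and $0<\gamma\le1/4$ there is a class $G$, of VC dimension $d$ between $q$ and $3q$, with the following property. For every learner, every $m,r\ge1$ and every $n\ge0$, there are an invariant with $d_\gamma=0$, a distribution $\pi$, and a target in $G$ on which the expected error is at least*
$$c\min\Bigl\{1,\ \frac dm,\ \frac{d\ln(1/\gamma)}{\gamma n}\Bigr\}.$$
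*When $n=0$ the last entry is omitted.*

PROOF. Let $L=\lfloor1/(2\gamma)\rfloor\ge2$. The input set consists of a point $x_0$ and $q$ blocks. Each block has two halves, numbered 0 and 1, of $L$ points each.

A member of $G$ is zero at $x_0$, and is specified by choosing one *exceptional* point in each block. If that point is in half $b$, the function is $b$ on the rest of the block and $1-b$ at the point. No function splits four points of a block evenly, so $q\le d\le3q$.

Choose $f\in G$ uniformly. The cells are $\{x_0\}$ and the blocks with the exceptional points of $f$ removed, each with uniform measure. A function with a different exceptional point in some block assigns nothing to its cell, because $\gamma<1/(2L-1)<1-\gamma$. So only one label can be assigned to each cell, and $d_\gamma=0$.

Give each block probability
$$p=\min\Bigl\{\frac1q,\ \frac1{4m},\ \frac{L\ln L}{32n}\Bigr\},$$
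and give $x_0$ the rest. Consider a test point in a given block. With probability at least $1/2$, that block contains no labelled example and at most $\frac14L\ln L$ hint points. Condition on the cells drawn, and suppose this occurs.

Counting the test point, the learner has then seen at most $L\ln L$ independent points of the cell. The other blocks tell it nothing about this one. Let $V$ be the number of unseen points in the cell. Each point is unseen with probability at least
$$\Bigl(1-\frac1{2L-1}\Bigr)^{L\ln L}\ge\frac1L ,$$
so $\mathbb EV\ge1$. These events are pairwise negatively correlated, so $\mathbb EV^2\le(\mathbb EV)^2+\mathbb EV$. The Cauchy–Schwarz inequality gives $\Pr(V\ge1)\ge1/2$.

The posterior distribution of the exceptional point is uniform on the $V+1$ unseen points of the block. Given $V$, on average at least $V/2$ of them lie in the half opposite to the true one. A label drawn from the posterior is therefore wrong with probability at least
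$$\tfrac12\,\mathbb E\frac V{V+1}\ge\tfrac18 .$$
Any rule errs at least half as often as this one, since $\min\{t,1-t\}\ge t(1-t)$. The overall expected error is thus at least $qp/32$. □

Taking $n=0$, we see that transformed examples alone can leave an error of order $\min\{1,d/m\}$, however many views are supplied. On the same problems, with enough hints, Theorems 4.1 and 4.3 give error of order $1/m$.

# Chapter 6. Conclusions

For Boolean classes of finite VC dimension, we have found how far examples of an invariant can stand in for examples of the function. Under the conditions of Theorem 5.1, the labels that remain are measured, for each class and each invariant, by the cell dimension at the scale that balances $d_\gamma/m$ against $\epsilon/\gamma$. The rest of the VC dimension can be paid for in hints, and a learner need not know the invariant to make the exchange.

The two uses of an invariant compared in [8] do different jobs. Hints make the network consistent on cells whose labels it has not seen. Transformed examples stop it from memorizing the labelled points while getting their cells wrong. Minimizing the sum of the two errors, and taking a vote of three, attains the optimal rate.

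## 1. Further Study

Without transformed examples our upper bound has $\ln(e+n/d)$ where the lower bound has $\ln(1/\gamma)$. We have not closed this gap.

Our results count data and not computation. The vote needs three exact minimizations over $G$, and the learner of Theorem 4.3 solves a game of exponential size.

Finally, we have bounded $d_\gamma$ only for a few networks. It would be useful to know it for multilayer networks under translations and permutations, since it is this quantity that determines what their hints are worth.
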